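# Smooth Discriminators Obstruct Convergence in Infinite Dimensional Generative Adversarial Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical guarantees for generative adversarial networks concern a global solution of the minimax problem, and in high dimension they rely on very smooth discriminators. We show that this smoothness can prevent gradient training from ever finding the solution, even with an unrestricted generator, infinitely many data and an exactly optimal discriminator. We treat the Jensen–Shannon and the maximum mean discrepancy (MMD) objectives, with Sobolev discriminators of any order $s$ above an absolute constant, on a torus of any dimension $d\ge10$. For an explicit Gaussian mixture, training from the identity generator stays away from the data for all time. If $s>d/2$, the total variation error is exponentially close to one and the Wasserstein error is comparable to the diameter. We also construct spurious local minima on $\mathbb R^d$ for kernels with a positive spectral density: for all sufficiently smooth ones if $d\ge2$, and for all continuous isotropic ones if $d\ge12$. In these dimensions, global convergence of MMD gradient flows therefore fails for the Gaussian kernel and the energy distance, respectively.

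**Keywords:** Generative Adversarial Learning • Wasserstein Gradient Flows • Maximum Mean Discrepancy • Energy Distance • Spurious Equilibria

**MSC 2020:** 68T05, 49Q22, 35Q49

## 1 Introduction

Generative adversarial learning fits a generator to data by descending a loss that is defined through a discriminator. Goodfellow et al. [10] observed that this loss is a convex function of the generated distribution. Their observation suggests that training should succeed once the generator has enough capacity and the discriminator is kept optimal.

The statistical theory takes this success for granted. After the parametric analysis of [5], Asatryan, Gottschalk, Lippert and Rottmann [3] built an infinite dimensional framework in which every smooth positive density is realizable. They proved a sampling error of order $n^{-1/2}$ when the discriminators have more than $d/2$ derivatives. Rates that are minimax optimal up to logarithms followed in [13, 16]. All these results describe a global minimizer. Whether gradient descent finds it is a separate question, because gradient descent moves generated samples continuously, and the loss is not convex along such motions.

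For an unrestricted generator, gradient descent is a Wasserstein gradient flow, and its convergence is known for rough discriminators. Huang and Zhang [12] proved it for the Jensen–Shannon loss without a smoothness constraint. For the MMD with discriminators in the Sobolev space $H^1$, exponential convergence is proved in [6, 7].

For smoother discriminators much less is known. The convergence theorem of Arbel et al. [1] for MMD flows assumes a bound along the whole trajectory. Chizat, Colombo, Colombo and Fernández-Real [7] prove local convergence on the torus for discriminators in $H^s$, $s>1$. Flows of the energy distance perform well in experiments [11], and convergence has been proved after adding jumps to the dynamics [8]. To our knowledge, it has remained open for these kernels whether the unmodified flow always converges when the initial and data distributions have smooth positive densities.

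The known obstacles do not decide this question. Discriminators of limited capacity admit poor approximate equilibria [2], and parity constraints make gradients very small [15]. Both facts are compatible with convergence after a long time.

In this work we answer the question in the negative.

- **Failure from the identity generator** (Theorems 3.4 and 3.5). For Sobolev discriminators of every order $s\ge s_0$, and for both the Jensen–Shannon and the MMD objective, there is a Gaussian mixture that training never learns. This covers the entire regime $s>d/2$ in high dimension. For $s>d/2+2$, the failure also occurs under simultaneous gradient descent–ascent, and the failure of the flow persists under small perturbations of the data and the initialization.
- **Failure for general kernels** (Theorem 4.3). Stable spurious equilibria exist for smooth kernels, including the Gaussian kernel, in every dimension $d\ge2$. For $d\ge12$ they also exist for nonsmooth isotropic kernels, including that of the energy distance.

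Some smoothness is necessary for such equilibria: Proposition 2.5 excludes them for $1\le s\le2$.

The first result rests on a feedback effect, which we describe heuristically. The data lie near those points of a grid that satisfy a checksum. The discriminator first pulls the samples toward the grid. Only a much weaker force, of size $\varepsilon$, depends on the checksum, and it pushes the samples slightly off the grid. The discriminator detects the mean square of this displacement and responds by deepening the wells around *all* grid points. The force thereby builds barriers of height about $\varepsilon^{2/3}\gg\varepsilon$, which it cannot cross.

The second result uses the classical fact that smooth kernels act like polynomials at small scales [9]. We combine it with a polynomial whose local maxima are not contained in the zero set of any nonzero nonnegative polynomial of the same degree. The study of double zeros near a grid is in the spirit of Hilbert's construction of positive polynomials [14]. The notion of local minimality that we use corresponds to that of [4].

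**Outline.** Section 2 defines the training dynamics and proves a stability criterion. Section 3 proves the failure of training from the identity generator. Section 4 treats general kernels, and Section 5 lists open problems. Appendix A proves well-posedness, and Appendix B constructs the polynomial.

## 2 An Outline of Adversarial Training

Let $\lambda$ be the uniform distribution on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $\mu$ be the data distribution. A generator is any measurable map $\varphi:\mathbb T^d\to\mathbb T^d$. It generates the distribution $\nu=\varphi_*\lambda$. We write $\hat\nu(k)=\int e^{-ik\cdot x}d\nu$, $\hat f=\widehat{f\lambda}$ and $\|f\|_s^2=\sum_k|k|^{2s}|\hat f(k)|^2$.

For a continuous discriminator $f\in H^s$ and $\gamma>0$, put
$$L(\nu,f)=\int\ell(f)\,d\mu+\int\ell(-f)\,d\nu-\frac\gamma2\|f\|_s^2,\qquad V(\nu)=\sup_fL(\nu,f).$$
We treat two objectives together.

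- **Jensen–Shannon:** $\ell(u)=2\log\frac{2}{1+e^{-u}}$. Up to an affine normalization, the first two terms of $L$ are the objective of [10, 3] for the discriminator $\xi=1/(1+e^{-f})$. The penalty takes the place of the Hölder constraint of [3].
- **MMD:** $\ell(u)=u$, with the normalization $\hat f(0)=0$. Then $V(\nu)=\|\mu-\nu\|_{\dot H^{-s}}^2/(2\gamma)$.

In both cases $\ell$ is concave, $\ell(0)=0$, $\ell'(0)=1$, $0<\ell'\le2$ and $|\ell''|\le1$. By concavity, $f$ is optimal for $\nu$ if and only if
$$\gamma|k|^{2s}\hat f(k)=\hat\sigma(k)\quad(k\in\mathbb Z^d),\qquad\sigma:=\ell'(f)\mu-\ell'(-f)\nu.\tag{2.1}$$
In this case,
$$V(\nu)\ge L(\nu,g)+\frac\gamma2\|f-g\|_s^2\quad\text{for every discriminator }g.\tag{2.2}$$

There is at most one optimal discriminator, and it vanishes somewhere. For the Jensen–Shannon objective, the latter follows from $\hat\sigma(0)=0$. The loss $V$ is convex and nonnegative, and it vanishes only at $\nu=\mu$.

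**Definition 2.1.** A *training trajectory* is a family of generators $(\varphi_t)_{t\ge0}$ such that
$$\partial_t\varphi_t=v_t\circ\varphi_t,\qquad v_t=\ell'(-f_t)\nabla f_t,\tag{2.3}$$
where $f_t$ is optimal for $\nu_t=(\varphi_t)_*\lambda$ and $t\mapsto f_t$ is continuous into $C^2$. The curves $t\mapsto\varphi_t(z)$ are called *particles*.

Equation (2.3) is gradient descent on the generator in $L^2(\lambda)$, and $\nu_t$ is the Wasserstein gradient flow of $V$. The following facts are proved in Appendix A.

**Lemma 2.2.**

*(a) A training trajectory is determined by $\varphi_0$, and $\frac d{dt}V(\nu_t)=-\int|v_t|^2d\nu_t$.*

*(b) Let $s>d/2+2$. The optimal discriminator exists, and it is a bounded Lipschitz function of $(\nu,\mu)$, from the Wasserstein distance $W_1$ into $H^s\subset C^2$. A training trajectory exists for every $\varphi_0$. For fixed $t$, the measure $\nu_t$ depends weakly continuously on $(\nu_0,\mu)$.*

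We now define the states that obstruct convergence.

**Definition 2.3.** A distribution $\nu^*$ with optimal discriminator $f^*$ is a *trap* if there are disjoint compact domains $U_1,\dots,U_N$ with nonempty smooth boundaries, called wells, such that:

1. $f^*$ is $C^2$ near each $U_i$, and $\nabla f^*$ points strictly inward on $\partial U_i$;
2. $\nu^*$ is concentrated on $\bigcup_i\operatorname{argmax}_{U_i}f^*$.

A trap differs from $\mu$, since $f^*$ is not constant. If $\varphi^*$ generates $\nu^*$ and $\varphi$ is uniformly close to $\varphi^*$, then
$$V(\varphi_*\lambda)\ge L(\varphi_*\lambda,f^*)\ge L(\nu^*,f^*)=V(\nu^*)>0.$$
Thus $\varphi^*$ is a spurious local minimizer in the uniform norm, and $(\varphi^*,f^*)$ is a local Nash equilibrium. The next proposition shows that a trap also captures initial distributions of full support.

**Proposition 2.4.** *Let $s>d/2+2$, let $\nu^*$ be a trap for the data distribution $\mu^*$, and let $\eta>0$. For all $(\nu_0,\mu)$ in a weak neighborhood of $(\nu^*,\mu^*)$, all $t\ge0$ and all $i$,*
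$$\|f_t-f^*\|_s\le\eta,\qquad\nu_t(U_i)\ge\nu^*(U_i)-\eta.$$

*Proof.* Decrease $\eta$ so that $\|f-f^*\|_s\le\eta$ forces $\nabla f$ to point strictly inward near every $\partial U_i$. Let $0<\delta\le\eta$, and let $L$ and $V$ refer to $\mu$. Choose the neighborhood so that
$$\|f_0-f^*\|_s<\eta,\qquad\nu_0(U_i)\ge\nu^*(U_i)-\delta,\qquad V(\nu_0)\le L(\nu^*,f^*)+\delta.$$

As long as $\|f_t-f^*\|_s\le\eta$, no particle leaves a well, so $\nu_t(U_i)\ge\nu^*(U_i)-\delta$. The measure $\nu^*$ sits on the minimizers of $g=\ell(-f^*)$ in each well. Hence $L(\nu_t,f^*)\ge L(\nu^*,f^*)-N\delta\operatorname{osc}g$. By (2.2) and the monotonicity of $V(\nu_t)$,
$$\frac\gamma2\|f_t-f^*\|_s^2\le V(\nu_0)-L(\nu_t,f^*)\le(1+N\operatorname{osc}g)\,\delta.$$
For small $\delta$ this gives $\|f_t-f^*\|_s\le\eta/2$. By continuity, the value $\eta$ is never reached. ∎

For rough discriminators, a maximum principle excludes such equilibria.

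**Proposition 2.5.** *Let $1\le s\le2$, and let $\mu$ have full support. If the optimal discriminator $f$ of $\nu$ is $C^2$ and has a local maximum at every point of $\operatorname{supp}\nu$, then $\nu=\mu$.*

*Proof.* The function $u=-\Delta f$ has mean zero and is nonnegative on $\operatorname{supp}\nu$. Suppose that $u\not\equiv0$, and mollify it at a small scale $\delta$. The mollification $u_\delta$ has a negative global minimum at a point $x$ whose distance from $\operatorname{supp}\nu$ exceeds $\delta$.

Since $0\le s-1\le1$, we have $(-\Delta)^{s-1}u_\delta(x)\le0$. But (2.1) gives $\gamma(-\Delta)^{s-1}u_\delta(x)=\sigma_\delta(x)>0$, a contradiction. Hence $f$ is constant, $\sigma=0$ and $\nu=\mu$. ∎

## 3 Generators, Discriminators and Failure of Convergence

We first specify the data distribution and compute the optimal discriminator. We then show that most particles remain forever in the cell in which they start.

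### 3.1 Assumptions

**Assumption 3.1.** *We have $d\ge10$, $s\ge s_0$ and $\gamma\ge1$, and $q$ is an integer with $1\le q\le\min\{d/10,s/400\}$.*

Here $s_0\ge400$ is an absolute constant, large enough for the estimates below. All constants in $O(\cdot)$ in this section are absolute. Put
$$j=10q,\qquad\varepsilon=(9/10)^s,\qquad\rho=\varepsilon^{1/4}.$$
Since $j\le s$, a fixed power of $j$ times a fixed positive power of $\varepsilon$ is as small as we please.

Split the first $j$ coordinates into $q$ blocks of ten. For a block $B$, let $S_B(x)=\sum_{i\in B}x_i$. Let $[x]$ be the vector of the first $j$ coordinates of $x$, each rounded to the nearest multiple of $2\pi/3$. The level sets of $x\mapsto[x]$ are the *cells*. A cell is *valid* if $S_B([x])=0$ modulo $2\pi$ for every block. The proportion of valid cells is $3^{-q}$.

The **data distribution** $\mu$ is the following. Its first $j$ coordinates are the center of a uniformly chosen valid cell plus $N(0,2\varepsilon^3I)$ noise, modulo $2\pi$. The remaining coordinates are independent and uniform. The density of $\mu$ is positive and real analytic, so $\mu$ is realizable in the framework of [3]. Its Fourier coefficients are
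$$\hat\mu(k)=e^{-\varepsilon^3|k|^2}\,\mathbf 1_\Lambda(k),$$
where $\Lambda$ consists of those $k\in\mathbb Z^j\times\{0\}$ that are constant modulo $3$ on each block.

On $\mathbb T^j$ we have $s>j/2+2$, so the training trajectory from the identity exists. Extend it by the identity in the remaining coordinates. By (2.1) and Lemma 2.2(a), the extension is the unique training trajectory from the identity on $\mathbb T^d$. We therefore work on $\mathbb T^j$ in the proofs.

### 3.2 The optimal discriminator

Call a measure *symmetric* if it is invariant under translations by valid centers, under $x\mapsto-x$, and under the permutations of coordinates that preserve the partition into blocks. Both $\mu$ and $\lambda$ are symmetric. By uniqueness, so is every $\nu_t$.

For a symmetric $\nu$, the numbers
$$b=\int(1-\cos3x_i)\,d\nu,\qquad a=\int(1-\cos S_B)\,d\nu$$
lie in $[0,2]$ and do not depend on $i$ or $B$. Define
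$$F^0=2b\sum_i\cos3x_i+2\varepsilon a\sum_B\cos S_B,\qquad v^0=\nabla F^0.$$
For $i\in B$, this means that
$$v_i^0=-6b\sin3x_i-2\varepsilon a\sin S_B.\tag{3.1}$$

**Lemma 3.2.** *Let $f$ be optimal for a symmetric $\nu$, and put $F=\gamma9^sf$ and $v=\ell'(-f)\nabla F$. Uniformly on $\mathbb T^j$,*
$$|v-v^0|+\|Dv-D^2F^0\|+\|D^2F-D^2F^0\|=O(\varepsilon^2).$$

*Proof.* By uniqueness, $f$ and $\sigma$ share the symmetries of $\nu$. Their Fourier coefficients are thus real, even and supported in $\Lambda$. By (2.1),
$$\hat F(k)=(9/|k|^2)^s\,\hat\sigma(k)\quad(k\ne0),\qquad|\hat\sigma(k)|\le4.$$

The lattice $\Lambda$ contains the vectors $\pm3e_i$, of squared length $9$, and the vectors $\pm\mathbf 1_B$, of squared length $10$. We call these vectors short. Every other nonzero vector of $\Lambda$ has squared length at least $13$.

For $n\ge13$, at most $(2\sqrt n+1)^j\le n^j$ integer vectors have squared length $n$. Since $j\le s/40$ and $13^{39/40}>12$,
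$$\sum_{|k|^2\ge13}|k|^2(9/|k|^2)^s\le9^s\sum_{n\ge13}n^{j+1-s}=O\big((3/4)^s\big)=O(\varepsilon^2).$$
So these frequencies contribute $O(\varepsilon^2)$ to $F$ in $C^2$.

As $F$ vanishes somewhere, it follows that $\|F\|_{C^2}=O(j)$ and $\|f\|_{C^2}=O(j9^{-s})$. Thus $\ell'(\pm f)=1+O(j9^{-s})$ in $C^1$. For short $k$ we obtain
$$\hat\sigma(k)=1-\hat\nu(k)+O(\varepsilon^3).\tag{3.2}$$
Therefore $F-F^0$ equals a constant up to $O(\varepsilon^2)$ in $C^2$, and the claim follows. ∎

From now on we measure time in units of $\gamma9^s$. The velocity in (2.3) is then the field $v$ of Lemma 3.2.

### 3.3 The particles keep their cells

The next proposition is the core of the argument. It tolerates small errors in the velocity that need not be gradients.

**Proposition 3.3.** *Let $\varphi_t:\mathbb T^j\to\mathbb T^j$ be continuous maps, Lipschitz in $t\ge0$, such that every $\nu_t=(\varphi_t)_*\lambda$ is symmetric. Let $a_t,b_t,v_t^0$ be associated with $\nu_t$. Suppose that $\varphi_0$ moves each coordinate by at most $\rho$, and that*
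$$|\partial_t\varphi_t(z)_i-v_{t,i}^0(\varphi_t(z))|\le\varepsilon^{3/2}\tag{3.3}$$
*for all $z$, all $i$ and almost all $t$. Then there is a set $G$ with $\lambda(G)\ge1-3j\rho$ such that $[\varphi_t(z)]=[z]$ for all $z\in G$ and all $t\ge0$. Moreover, $\int|v_t^0|^2d\nu_t\ge j\varepsilon^2$ whenever $b_t\le\rho^3$.*

*Proof.* Call a time *weak* if $b_t\le\rho^3$, and *strong* otherwise. The weak times form a closed set. Time $0$ is strong, because $b_0\ge1-3\rho$.

Let $r_i=r_i(t,z)$ be the distance of $\varphi_t(z)_i$ from the multiples of $2\pi/3$. A particle keeps its cell as long as all $r_i<\pi/3$. If $\rho\le r_i\le\pi/3-\rho$, then $\sin3r_i\ge\rho$. Hence (3.1) and (3.3) give
$$\dot r_i\le-6b_t\rho+5\varepsilon\le\begin{cases}-\varepsilon&\text{at strong times},\\5\varepsilon&\text{at weak times}.\end{cases}\tag{3.4}$$

*Step 1: until the first weak time.* Let $G_0$ be the set of those $z$ whose coordinates all have distance less than $\pi/3-2\rho$ from the multiples of $2\pi/3$. Then $\lambda(G_0)\ge1-2j\rho$. By (3.4), these particles keep their cells up to the first weak time $t_1$. If there is no weak time, we take $G=G_0$ and are done.

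Otherwise let
$$G=\{z\in G_0:r_i(t_1,z)\le\pi/6\text{ for all }i\}.$$
Since $1-\cos3r\ge1$ on $[\pi/6,\pi/3]$, we have $\lambda(G_0\setminus G)\le j\rho^3$. Let $t_2$ be the supremum of the times $t\ge t_1$ such that $r_i\le\pi/4$ on $[t_1,t]\times G$ for all $i$. We show that $t_2=\infty$.

*Step 2: the state at a weak time.* Let $t\in[t_1,t_2]$ be weak. Since $1-\cos3r\ge r^2$ on $[0,\pi/3]$, we have $\int r_i\,d\lambda\le\rho^{3/2}$. The particles of $G$ are in their original cells, and $S_B([z])$ is uniform on $\{0,\pm2\pi/3\}$ under $\lambda$. Consequently,
$$a_t=1+O(j\rho),\qquad\int|\sin S_B|\,d\nu_t=\frac1{\sqrt3}+O(j\rho).$$
Also $\int|\sin3x_i|\,d\nu_t\le\sqrt{2b_t}$, and $b_t^{3/2}\le\varepsilon^{9/8}$. Thus the second term of (3.1) dominates:
$$\int|v_{t,i}^0|\,d\nu_t\ge\Big(\frac2{\sqrt3}-O(j\rho)-O(\varepsilon^{1/8})\Big)\varepsilon\ge\varepsilon.$$
Put $E_t=jb_t^2+q\varepsilon a_t^2$. We have shown that, at all weak times in $[t_1,t_2]$,
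$$\int|v_t^0|^2d\nu_t\ge j\varepsilon^2,\qquad E_t=q\varepsilon+O(j^2\rho\varepsilon).\tag{3.5}$$

*Step 3: weak times are rare.* Differentiating $a_t$ and $b_t$ and using (3.3), we find for almost all $t$ that
$$\dot E_t=-\int v_t^0(\varphi_t)\cdot\partial_t\varphi_t\,d\lambda\le-\frac12\int|v_t^0|^2d\nu_t+\frac12j\varepsilon^3.$$
Let $J\subset[t_1,t_2]$ be a compact interval, and let $T(J)$ be the measure of the set of weak times in $J$. If this set is nonempty, integrate from its first to its last point and apply (3.5). This gives
$$\tfrac12j\varepsilon^2T(J)\le O(j^2\rho\varepsilon)+\tfrac12j\varepsilon^3|J|.$$
Therefore $\varepsilon T(J)\le O(j\rho)+\varepsilon^2|J|$ for every $J$.

Suppose that $\pi/6\le r_i\le\pi/4$ throughout $J$. By (3.4), the increase of $r_i$ over $J$ is at most
$$6\varepsilon T(J)-\varepsilon|J|\le O(j\rho).$$
It follows that $r_i\le\pi/6+O(j\rho)\le\pi/5$ on $[t_1,t_2]\times G$. Since the velocities are bounded, $t_2=\infty$. In particular, (3.5) holds at every weak time. ∎

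### 3.4 Failure of adversarial training

We consider three training procedures. Each starts from the identity generator.

1. The flow (2.3).
2. Gradient descent with an optimal discriminator, that is, the explicit Euler scheme for (2.3) with any step size in $(0,1]$.
3. For $s>d/2+2$, simultaneous gradient descent–ascent with any learning rate ratio $\kappa\ge2^{-s}$.

Step sizes and rates refer to the original time. In the third procedure, the generator follows (2.3), but $f_t$ starts at $0$ and ascends $L$ in the Hilbert norm $(\hat f(0)^2+\|f\|_s^2)^{1/2}$:
$$\partial_t\hat f(0)=\kappa\hat\sigma(0),\qquad\partial_t\hat f(k)=\kappa\big(|k|^{-2s}\hat\sigma(k)-\gamma\hat f(k)\big)\quad(k\ne0).$$
The coupled system is a locally Lipschitz differential equation of linear growth on $C^0\times H^s$. It therefore has a unique global solution.

**Theorem 3.4.** *Let Assumption 3.1 hold. For both objectives and each of the three procedures,*
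$$\lambda\big\{z:[\varphi_t(z)]=[z]\text{ for all }t\ge0\big\}\ge1-e^{-s/50}.$$
*Consequently, for all $t\ge0$,*
$$d_{TV}(\nu_t,\mu)\ge1-3^{-q}-2e^{-s/50},\qquad W_1(\nu_t,\mu)\ge\tfrac12\sqrt q.$$

*Proof.* Since $3j\rho\le e^{-s/50}$, the first claim follows once Proposition 3.3 applies. For the flow, (3.3) is Lemma 3.2. For the Euler scheme, interpolate the particles linearly. This preserves symmetry. One step lasts at most $9^{-s}$ in rescaled time, so (3.3) again holds.

For the third procedure, uniqueness gives the symmetries and the reduction to $\mathbb T^j$. In rescaled time,
$$\partial_t\hat F(k)=A\big((9/|k|^2)^s\hat\sigma(k)-\hat F(k)\big)\quad(k\ne0),\qquad A=\kappa\gamma^29^s\ge4^s.$$
Hence $|\hat F(k)|\le4(9/|k|^2)^s$, as in Lemma 3.2, and $f-\hat f(0)=O(j9^{-s})$. If $f$ has a strict sign everywhere, then $\hat\sigma(0)$ is zero or has the opposite sign. Therefore $\hat f(0)=O(j9^{-s})$ as well, and (3.2) holds.

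All velocity components are $O(1)$, so $a_t$ and $b_t$ have Lipschitz constants $O(1)$. For short $k$, integration gives
$$\hat F_t(k)=(9/|k|^2)^s\big(1-\hat\nu_t(k)+O(\varepsilon^3+A^{-1}+e^{-At})\big).$$
Thus (3.3) holds for $t\ge s/A$. Before that time each coordinate moves by $O(s4^{-s})\le\rho$, so the particles of $G_0$ keep their cells. We apply Proposition 3.3 from time $s/A$ on.

It follows that $\nu_t$ gives the valid cells mass at most $3^{-q}+e^{-s/50}$. By Chebyshev's inequality, $\mu$ gives them mass at least $1-2j\varepsilon^3$. This proves the total variation bound.

Finally, let $\psi$ be the distance to the set of valid centers. Then $\int\psi\,d\mu\le\sqrt{2j\varepsilon^3}$. If $z\in G$ and $[z]$ violates $N(z)$ block conditions, then
$$\psi(\varphi_t(z))\ge\frac\pi3\sqrt{N(z)}\ge\frac{N(z)}{\sqrt q}.$$
Since $\int_GN\,d\lambda\ge q(2/3-e^{-s/50})$ and $\psi$ is $1$-Lipschitz, the Wasserstein bound follows. ∎

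If $s>d/2$ and $d\ge2s_0$, we may take $q=\lfloor d/800\rfloor$. With absolute constants $c,C>0$, we then have
$$\inf_{t\ge0}d_{TV}(\nu_t,\mu)\ge1-Ce^{-cd},\qquad\inf_{t\ge0}W_1(\nu_t,\mu)\ge c\operatorname{diam}(\mathbb T^d).$$

The proof used the symmetry of the data. We now show that the failure survives when this symmetry is broken.

**Theorem 3.5.** *Let Assumption 3.1 hold, and consider the flow (2.3) from the identity.*

*(a) Every weak limit point of $\nu_t$ as $t\to\infty$ is a trap whose marginal on $\mathbb T^j$ has finite support. In particular, the Jensen–Shannon divergence $d_{JS}(\nu_t,\mu)$ tends to its maximal value $\log2$.*

*(b) Let $s>d/2+2$. For all initial and data distributions in a weak neighborhood of $(\lambda,\mu)$, the generated distribution gives the valid cells mass at most $3^{-q}+2e^{-s/50}$ at all sufficiently large times.*

*Proof.* By Lemma 2.2, the function $t\mapsto\int|v_t|^2d\nu_t$ is integrable and Lipschitz, so it tends to zero. By Proposition 3.3 and Lemma 3.2, all sufficiently large times are strong.

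By (3.4), each particle then eventually stays in one of finitely many closed cubes of side $2\rho$. In such a cube, $r_i\ge\pi/3-\rho$ for $i$ in some index set $I$, and $r_i\le\rho$ for $i\notin I$. Let $\Pi$ be the diagonal matrix with entries $1$ on $I$ and $-1$ elsewhere. Since $\varepsilon/b_t\le\rho$, Lemma 3.2 gives $Dv_t=18b_t(\Pi+O(\rho))$ on this cube.

Suppose that two particles stay in the cube from a large integer time $n$ on. Their difference $y$ satisfies
$$\frac d{dt}\langle y,\Pi y\rangle=36b_t(1+O(\rho))|y|^2\ge\rho^3\langle y,\Pi y\rangle.$$
As $y$ is bounded, $\langle y,\Pi y\rangle\le0$ at time $n$. If $i\in I$, the positions of these particles at time $n$ therefore meet each line parallel to $e_i$ at most once. They form a null set. Since $\varphi_n$ is a diffeomorphism, almost every particle has $I=\emptyset$.

A limit point $\nu^*$ is thus concentrated on the cubes $\{\max_ir_i\le\rho\}$. It is symmetric, it has $b\ge\rho^3$, and $\nabla f^*=0$ holds $\nu^*$-almost everywhere. By Lemma 3.2, $D^2f^*$ is negative definite on the cubes $\{\max_ir_i\le\pi/12\}$. Hence $\nu^*$ is supported on at most one point per cell, and each of these points is a nondegenerate local maximum of $f^*$.

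Small balls around these points, multiplied by $\mathbb T^{d-j}$, are wells. Moreover, $\nu^*$ is singular with respect to $\mu$, and $d_{JS}$ is weakly lower semicontinuous. This proves (a).

For (b), apply Proposition 2.4 to $\nu^*$ with $\eta=3^{-j}e^{-s/50}$. The trajectory enters the resulting open neighborhood at a finite time. By Lemma 2.2(b), so do all nearby trajectories. The wells in invalid cells have total $\nu^*$-mass at least $1-3^{-q}-e^{-s/50}$, and the claim follows. ∎

Almost surely, the neighborhood in (b) contains the empirical distributions of the latent and data samples for all large sample sizes. So training on the empirical objective fails as well.

**Remark 3.6.** Weakening the penalty does not restore global convergence. Given any $\gamma>0$, choose an integer $M$ with $\gamma M^{2s}\ge1$, and replace the data density $p(x)$ by $p(Mx)$. The map $x\mapsto Mx$ reduces this problem to the one above with penalty $\gamma M^{2s}$, up to a change of time. The total variation bound for the flow is unchanged.

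## 4 Traps for General Kernels

We now consider the MMD objective on $\mathbb R^d$, for distributions with a finite first moment. Let $w>0$ be an even spectral density with $\int\min\{1,|\omega|^2\}\,w(\omega)\,d\omega<\infty$. Put
$$K(x)=\int(\cos\omega\cdot x-1)\,w(\omega)\,d\omega,\qquad\operatorname{MMD}(\nu,\mu)=\|\hat\mu-\hat\nu\|_{L^2(w)}.$$
Up to additive constants, this covers the Gaussian, inverse multiquadric, Matérn and Laplace kernels. For $w\propto|\omega|^{-d-1}$ it gives the kernel $K(x)=-|x|$ of the energy distance.

Regard $L^2(w)$ as a real Hilbert space, and let $\Phi(x)$ be the function $\omega\mapsto e^{-i\omega\cdot x}-1$. The discriminators are the functions $\langle h,\Phi(\cdot)\rangle$, with penalty $\|h\|^2/2$. The optimal choice is $h=\int\Phi\,d(\mu-\nu)$. It gives $f=K*(\mu-\nu)+\text{const}$ and $V=\frac12\operatorname{MMD}^2$. Traps are defined as before.

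Call a pair $(j,m)$ *admissible* if $m=4$ and $j\ge2$, or if $m=2$ and $j\ge4$. The following lemma is proved in Appendix B.

**Lemma 4.1.** *For admissible $(j,m)$, there are a polynomial $P$ of degree $2m$ on $\mathbb R^j$ and nondegenerate local maxima $x_1,\dots,x_N$ of $P$ with the following property. No nonzero polynomial of degree at most $2m$ vanishes together with its gradient at all the $x_i$.*

We use it to make a rescaled copy of $P$ appear as an optimal discriminator.

**Lemma 4.2.** *Let $(j,m)$ be admissible, and let $\Psi$ be a $C^{2m}$ map from a neighborhood of $0\in\mathbb R^j$ into a real Hilbert space. Assume that the vectors $e_\alpha=\partial^\alpha\Psi(0)/\alpha!$, $1\le|\alpha|\le2m$, are linearly independent. Then this neighborhood carries probability measures $\mu$, with a $C_c^\infty$ density, and $\nu$, with finite support, such that*
$$x\mapsto\Big\langle\int\Psi\,d(\mu-\nu),\,\Psi(x)\Big\rangle$$
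*has a nondegenerate local maximum at every atom of $\nu$.*

*Proof.* Take $P=\sum P_\alpha x^\alpha$ and $x_1,\dots,x_N$ from Lemma 4.1. For $y=(y_1,\dots,y_N)$, let $\nu_y=\frac1N\sum\delta_{y_i}$. Let $M_y$ be the vector of its moments of orders $1$ to $2m$, and let $M_*$ be this vector for $y_i=x_i$.

The moment vectors of $C_c^\infty$ probability densities form a convex set, and $M_*$ lies in its interior. Otherwise, a separating hyperplane gives a nonzero polynomial $Q\ge0$ of degree at most $2m$ with $\sum_iQ(x_i)=0$. Then $Q$ and $\nabla Q$ vanish at every $x_i$, contrary to Lemma 4.1.

So $M_*$ is interior to a simplex with vertices in this set. Barycentric coordinates give an affine map $M\mapsto\mu[M]$, defined near $M_*$, whose values are smooth probability densities with moments $M$ and with support in a fixed ball.

For a small $r>0$, the measures
$$\mu_{y,c}=\mu\big[M_y+(\tau^{2m-|\alpha|}c_\alpha)_\alpha\big]$$
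are therefore defined whenever $|y_i-x_i|\le r$, $|c|\le r$ and $0<\tau\le1$. We may assume that the closed balls $\bar B(x_i,r)$ are disjoint and that $D^2P$ is negative definite on them. By Taylor's formula,
$$h_{y,c}:=\tau^{-2m}\int\Psi(\tau x)\,d(\mu_{y,c}-\nu_y)(x)=\sum_\alpha c_\alpha e_\alpha+o(1)$$
as $\tau\to0$, uniformly in $y$ and $c$.

The affine map $c\mapsto(\langle h_{y,c},e_\alpha\rangle)_\alpha$ thus converges to the invertible Gram map of the $e_\alpha$. Fix a small $\theta>0$. For all small $\tau$ there is a unique $c(y)$ with $|c(y)|\le r$, continuous in $y$, such that
$$\langle h_{y,c(y)},e_\alpha\rangle=\theta\tau^{2m-|\alpha|}P_\alpha\qquad(1\le|\alpha|\le2m).$$
The vectors $h_{y,c(y)}$ are bounded. A second use of Taylor's formula shows that
$$\tau^{-2m}\langle h_{y,c(y)},\Psi(\tau x)-\Psi(0)\rangle\longrightarrow\theta\,(P(x)-P(0))$$
in $C^2$ on bounded sets, uniformly in $y$.

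For small $\tau$, the left side has a unique maximizer $y_i'$ in each $\bar B(x_i,r)$. This maximizer is interior, nondegenerate and continuous in $y$. By Brouwer's theorem, the map $y\mapsto y'$ has a fixed point. For this $y$, take the images of $\mu_{y,c(y)}$ and $\nu_y$ under $x\mapsto\tau x$. ∎

For the dynamics we assume that $K$ is Lipschitz and is $C^1$ away from the origin, and we put $\nabla K(0)=0$. A *solution of the MMD flow* is a family of generators on $([0,1]^d,\lambda)$ whose particles are Lipschitz and satisfy
$$\partial_t\varphi_t=\big(\nabla K*(\mu-\nu_t)\big)\circ\varphi_t$$
for almost all $t$. The next theorem applies to every solution, so uniqueness is not needed.

**Theorem 4.3.** *Assume one of the following:*

*(a) $d\ge2$ and $\int|\omega|^{16}w(\omega)\,d\omega<\infty$;*

*(b) $d\ge12$ and $w$ is radial.*

*Then there is a data distribution $\mu^*$ with a $C_c^\infty$ density that has a trap $\nu^*$.*

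*If, in addition, $K$ is Lipschitz and is $C^1$ away from the origin, there is a $\delta>0$ with the following property. Whenever $\operatorname{MMD}(\nu_0,\nu^*)<\delta$ and $\operatorname{MMD}(\mu,\mu^*)<\delta$, every solution of the MMD flow satisfies*
$$\inf_{t\ge0}\operatorname{MMD}(\nu_t,\mu)\ge\tfrac12\operatorname{MMD}(\nu^*,\mu^*)>0.$$
*In particular, this occurs for some $\nu_0$ and $\mu$ with positive analytic densities.*

*Proof.* In case (a), $\Phi$ is $C^8$, and its derivatives $(-i\omega)^\alpha$ at $0$ are linearly independent. Apply Lemma 4.2 with $\Psi=\Phi$, $j=d$ and $m=4$. Small balls around the atoms are wells.

In case (b), we obtain smoothness by averaging over spheres. Write $\mathbb R^d=\mathbb R^3\times\mathbb R^n$ with $n\ge9$, and accordingly $\omega=(\omega_1,\omega_2)$. Let $\Sigma_{y,r}$ be the uniform distribution on $\{y\}\times r\mathbb S^{n-1}$, and put
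$$\Psi(y,r)=\int\Phi\,d\Sigma_{y,r}=e^{-i\omega_1\cdot y}\,\Omega(r|\omega_2|)-1.$$
Here $\Omega(u)=c_nu^{1-n/2}J_{n/2-1}(u)$, and all derivatives of $\Omega$ are $O((1+u)^{-(n-1)/2})$. For $1/2\le r\le2$, the derivatives of $\Psi$ of order $l\in\{1,\dots,4\}$ are therefore bounded pointwise by
$$C|\omega|^l(1+|\omega_2|)^{-(n-1)/2}.$$
The function $|\omega_2|^{-(n-1)}$ is integrable over $\mathbb S^{d-1}$. So the spherical mean of the square of this bound is at most
$$C|\omega|^{2l}\min\{1,|\omega|^{-(n-1)}\}\le C\min\{|\omega|^2,1\}.$$
As $w$ is radial, dominated convergence shows that $\Psi$ is a $C^4$ map into $L^2(w)$.

A linear relation among its derivatives at $(0,1)$ has the form
$$\sum_{l=0}^4Q_l(\omega_1)\,u^l\Omega^{(l)}(u)=0,\qquad u=|\omega_2|,$$
with polynomials $Q_l$. All even Taylor coefficients of $\Omega$ are nonzero. Hence $\sum_lQ_l(\omega_1)\,p(p-1)\cdots(p-l+1)=0$ for every even $p\ge0$, and so all $Q_l$ vanish.

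Lemma 4.2 now applies at the point $(0,1)$, with $j=4$ and $m=2$. Let $\mu^*$ and $\nu^*$ be the mixtures of the $\Sigma_{y,r}$ with respect to the two resulting measures. Then $\mu^*$ has a $C_c^\infty$ density. The optimal discriminator $f^*=\langle h^*,\Phi\rangle$ is invariant under rotations of $\mathbb R^n$, so it equals $\langle h^*,\Psi(y,r)\rangle$. The preimages in $\mathbb R^d$ of small balls around the atoms in the $(y,r)$ space are wells.

For the dynamics, we check the ingredients of the proof of Proposition 2.4.

- The discriminator $f^*$ is bounded, because $K$ is Lipschitz and $\mu^*-\nu^*$ has compact support and total mass zero.
- The velocities are bounded, so $\nu_t$ is continuous in MMD. The chain rule holds almost everywhere for $K$ along any Lipschitz curve. It gives $\frac d{dt}V(\nu_t)=-\int|v_t|^2d\nu_t$ for almost all $t$.
- Since $w>0$, convergence in MMD to a probability measure implies local convergence in measure of the characteristic functions. It therefore implies weak convergence.
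- Weak convergence to $\nu^*$ or $\mu^*$ implies locally uniform convergence of the convolutions with $\nabla K$. In case (a), $\nabla K$ is bounded and continuous. In case (b), it is bounded and continuous away from $0$, and the limits have no atoms.

Thus the velocity points strictly inward near the boundaries of the wells whenever $\mu$ is close to $\mu^*$ and $h_t=\int\Phi\,d(\mu-\nu_t)$ is close to $h^*$. The proof of Proposition 2.4 now gives $\|h_t-h^*\|\le\|h^*\|/2$ for all $t$, if $\delta$ is small. This is the claimed bound. Convolving $\nu^*$ and $\mu^*$ with a narrow Gaussian gives the last assertion. ∎

For the MMD objective, the same construction lowers the thresholds of Section 3, with a different initialization.

**Corollary 4.4.** *Let $d\ge4$ and $s>6$, or $d\ge2$ and $s>9$. There are smooth positive densities $\nu_0$ and $\mu$ on $\mathbb T^d$ such that the Wasserstein gradient flow of $\frac12\|\cdot-\mu\|_{\dot H^{-s}}^2$ from $\nu_0$ stays outside a weak neighborhood of $\mu$.*

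*Proof.* Take $(j,m)=(4,2)$ in the first case and $(j,m)=(2,4)$ in the second. On $\mathbb T^j$, the map $\Psi(x)=(|k|^{-s}e^{-ik\cdot x})_{k\ne0}$ is $C^{2m}$ into $\ell^2$, because $s>2m+j/2$. Its derivatives at $0$ are linearly independent.

Lemma 4.2 gives a trap. Apply Proposition 2.4 with $\eta<\|f^*\|_s$ to smooth positive approximations of the two measures. Then take products with the uniform distribution on $\mathbb T^{d-j}$. ∎

## 5 Conclusion and Outlook

An unrestricted generator, a convex loss and an optimal discriminator do not guarantee that adversarial training converges. The sampling error over a Sobolev ball is of order $n^{-1/2}$ precisely when $s>d/2$. In high dimension, every such choice of $s$ admits a Gaussian mixture that training from the identity never learns. Among the isotropic kernels of Section 4, no choice avoids spurious local minima once $d\ge12$.

Our examples have narrow modes, and the remaining loss is small even when the total variation error is large. We also train the generator in the $L^2(\lambda)$ metric. Training through network weights, or with added noise, gives different dynamics that these theorems do not cover.

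Three questions remain open. The smallest Sobolev order at which traps occur lies between $2$ and $6$ for $d\ge4$, and we do not know its value. For the energy distance, our construction leaves the dimensions $2\le d\le11$ undecided. Finally, Proposition 2.5 excludes spurious equilibria with a $C^2$ discriminator for $1<s\le2$, but it does not prove that the flow converges.

## A Well-Posedness of the Training Dynamics

*Proof of Lemma 2.2.* (a) Lift two trajectories $\varphi_t$ and $\tilde\varphi_t$ to $\mathbb R^d$. Test $V(\tilde\nu_t)$ with $f_t$, and expand $\ell(-f_t)$ to second order. With inner products in $L^2(\lambda)$, we obtain
$$V(\tilde\nu_t)-V(\nu_t)\ge-\langle\partial_t\varphi_t,\tilde\varphi_t-\varphi_t\rangle-C\|\tilde\varphi_t-\varphi_t\|^2$$
on bounded time intervals. Add the same inequality with the two trajectories exchanged. This gives
$$\frac d{dt}\|\tilde\varphi_t-\varphi_t\|^2\le4C\|\tilde\varphi_t-\varphi_t\|^2,$$
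and uniqueness follows. The same two inequalities, applied with $\tilde\varphi_t=\varphi_{t+\tau}$ and $\tau\to0$, give the derivative of $V$.

(b) A maximizer exists by the direct method. For the Jensen–Shannon objective, the mean of $f$ is controlled because $\ell(u)\le\min\{u,2\log2\}$. By (2.1), and because they vanish somewhere, all optimal discriminators lie in a fixed ball of $H^s$.

Let $f$ and $\tilde f$ be optimal for $(\nu,\mu)$ and $(\tilde\nu,\tilde\mu)$. Subtract their equations (2.1) and test with $g=f-\tilde f$. The concavity of $\ell$ gives
$$\gamma\|g\|_s^2+c\int g^2\,d\mu\le C\|g\|_{C^1}\big(W_1(\nu,\tilde\nu)+W_1(\mu,\tilde\mu)\big).$$
For the Jensen–Shannon objective, $c>0$. For the MMD objective, $c=0$ and $\hat g(0)=0$. In both cases the left side dominates a fixed multiple of $\|g\|_{H^s}^2$, which proves the Lipschitz bound.

The right side of (2.3) is therefore bounded and Lipschitz in $\varphi$ for the uniform norm. Picard's theorem gives a global solution. Continuous dependence follows by coupling the initial distributions and applying Grönwall's inequality. ∎

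## B A Polynomial with Many Local Maxima

*Proof of Lemma 4.1.* Let $p$ be a univariate polynomial of degree $m$ with a set $Z$ of $m$ distinct real roots. For $m=2$, take $p(x)=x^2-1$. In this proof, $x_i$ denotes the $i$-th coordinate and $p_i=p(x_i)$. Put
$$P=-\frac12\sum_{i=1}^jp_i^2+\delta g,\qquad g=\begin{cases}\sum_{i\bmod j}x_ix_{i+1}^2,&m=4,\\\sum_{i<l<n}x_ix_lx_n,&m=2.\end{cases}$$
For small $\delta>0$, each $z\in Z^j$ gives a nondegenerate local maximum $z^\delta=z+O(\delta)$ of $P$. The equation $\nabla P(z^\delta)=0$ yields
$$p_i(z^\delta)=\delta u_i(z)+O(\delta^2),\qquad u_i:=\partial_ig/p'(x_i).$$

Call a polynomial *reduced* if its degree in each variable is less than $m$. Every function on $Z^j$ is the restriction of exactly one reduced polynomial. By division, a polynomial $Q$ of degree at most $2m$ has the form
$$Q=r_0+\sum_ip_ir_i+\frac12\sum_{i,l}A_{il}\,p_ip_l.$$
Here $r_0,\dots,r_j$ are reduced, $\deg r_i\le m$ for $i\ge1$, and $A$ is a constant symmetric matrix. Fix norms on these finite dimensional spaces, and put $R=\max_{i\ge1}\|r_i\|$.

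Suppose that, along a sequence $\delta\to0$, there are polynomials $Q\ne0$ that vanish with their gradients at all $z^\delta$. For small $\delta$, evaluation at the points $z^\delta$ is uniformly invertible on reduced polynomials. The equations $Q(z^\delta)=0$ therefore give $\|r_0\|=O(\delta R+\delta^2\|A\|)$. The equations $\partial_iQ(z^\delta)=0$ then give
$$r_i(z)+\delta\sum_lA_{il}u_l(z)=O(\delta R+\delta^2\|A\|)\qquad(z\in Z^j).$$
Hence $R=O(\delta\|A\|)$, and so $A\ne0$.

Normalize $\|A\|=1$, divide by $\delta$, and pass to a subsequential limit. We find that a nontrivial combination $\sum_lc_lu_l$ agrees on $Z^j$ with a reduced polynomial of degree at most $m$. It remains to exclude this.

If $m=2$, then $1/p'(x)=x/2$ on $Z$. The reduced form of the combination is
$$\frac12\sum_{i<l<n}(c_i+c_l+c_n)\,x_ix_lx_n.$$
Its degree is at most $2$ only if all triple sums vanish. Since $j\ge4$, this forces $c=0$.

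If $m=4$, then $1/p'$ alternates in sign on $Z$, so its reduced form has degree exactly $3$. We have
$$u_l=\frac{x_{l+1}^2+2x_{l-1}x_l}{p'(x_l)}.$$
Its reduced form is a nonzero multiple of $x_l^3x_{l+1}^2$ plus terms of degree at most $4$. These monomials of degree $5$ are distinct for different $l$, so again $c=0$.

In both cases we have a contradiction. The points $z^\delta$ therefore have the required property for all small $\delta>0$. ∎
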